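# Sign changes in the primal–dual symmetric relaxation for homogeneous linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the alternative systems

$$Ax=0,\ x\ge 0\qquad\text{and}\qquad -A^{\mathrm T}y\ge 0,$$

where $A\in\mathbb R^{m\times n}$, $m<n$, is an arbitrary matrix whose columns are multiplied by independent uniform signs. We compare them with linear equations whose matrix $A_S$ consists of a uniformly random subset of the columns of $A$. All norms are Euclidean.

For every $\varepsilon\ge0$, the probability that Renegar's distance to ill-posedness is at most $\varepsilon$ lies between one and four times the probability that the smallest singular value of $A_S$ is at most $\varepsilon$. Both constants are optimal.

For the central path of the symmetric relaxation of Vera, Rivera and Peña, the comparison is exact. At each fixed value of a natural path parameter $t$, the inverse of the reduced Newton matrix is a conditional expectation of $(t^{-1}I+A_SA_S^{\mathrm T})^{-1}$. Hence the moments of order at least one of its norm are bounded in terms of the distance to primal infeasibility, with no dimensional factor. For a single instance, a factor of order $n$ can be necessary.

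## 1 Introduction

This paper concerns the feasibility problems

$$Ax=0,\quad x\ge0 \tag{1}$$

and

$$-A^{\mathrm T}y\ge0, \tag{2}$$

where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$ and $1\le m<n$.

Vera, Rivera and Peña [26] solve this pair, and its analogue for any self-scaled cone, by following the central path of a single relaxation. They bound both the number of iterations and the conditioning of the Newton equations in terms of Renegar's condition number. They interpret these bounds as a parallel between conic systems and linear equations.

Their relaxation needs no feasibility assumption. It therefore has a central path for each of the $2^n$ instances obtained by changing the signs of the columns of $A$. There are also $2^n$ systems of linear equations obtained by deleting columns of $A$. We ask whether the parallel becomes an actual correspondence when these two families are compared. It does, in two senses.

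First, there is an explicit coupling of sign vectors with column subsets under which the inverse Newton matrix on the central path is the conditional mean of an inverse regularized least-squares matrix (Theorem 2.3). This gives exact formulas for averages along the path.

Second, the distribution function of the distance to ill-posedness over the first family agrees, within a factor of four, with that of the smallest singular value over the second (Theorem 3.1). This holds for every matrix and at every scale, with no rescaling of the argument. Estimates for smallest singular values thus transfer directly to Renegar's condition number. For example, we find the limit of the normalized distance to ill-posedness for matrices with i.i.d. symmetric entries, assuming only a finite variance.

Together, the two theorems save a factor of order $n$, on average, in the eigenvalue bound of [26, Thm. 4.1]. All our results concern the nonnegative orthant. We claim nothing for other self-scaled cones.

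Two extreme cases of Theorem 3.1 have known counterparts. For matrices in general position, Wendel [27] and Cover [7] count the sign changes that make (2) strictly feasible. Peña, Vera and Zuluaga [18] show that the *worst* feasible sign change has distance to infeasibility equal to the least singular value among the nonsingular $m\times m$ submatrices. Theorem 3.1 describes the whole distribution.

The earlier probabilistic analyses known to us assume particular kinds of data. They treat Gaussian data and perturbations [3, 4, 11], uniform columns for a related condition number [6], or independent entries with more than four bounded moments [17]. Averaging over signs is classical for the simplex method [1]. For central paths, it has been used to bound the total curvature [8, 9].

Several of our tools are known.

- The lower bounds in Theorem 3.1 use a counting inequality of Bollobás and Radcliffe [5]. Related comparisons appear in Lawrence's work on the orthants met by a convex set [14], and in Kozma and Moran's work on orientations and subgraphs [13].
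- The upper bounds start from the fact that critical values of a Rayleigh quotient on an orthant are eigenvalues of principal submatrices [20].
- Lemma 4.1 is an analogue of Varchenko's orthogonality of Bethe vectors [25], and Theorem 2.3(c) is in the spirit of his product formulas for critical points [24]. Closely related weighted identities underlie the recent solutions of the polarization problem [2, 12, 15, 16]. We prove the lemma, but claim novelty only for its application.
- Averaging inverses with determinantal weights is a device from [10].

Section 2 rewrites the central path and states the averaging theorem. Section 3 states the theorem on the condition number and derives consequences of both. The two theorems are proved in Sections 4 and 5.

We close this section with definitions. Let $\mathcal P$ be the set of matrices with $A\mathbb R^n_+=\mathbb R^m$, and $\mathcal D$ the set of matrices with $A^{\mathrm T}\mathbb R^m+\mathbb R^n_+=\mathbb R^n$. Let $\rho_P(A)$ and $\rho_D(A)$ be the distances, in operator norm, from $A$ to the complements of $\mathcal P$ and $\mathcal D$. The *distance to ill-posedness* and the *condition number* are

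$$\rho(A):=\max\{\rho_P(A),\rho_D(A)\},\qquad \mathcal C(A):=\frac{\|A\|}{\rho(A)}.$$

The sets $\mathcal P$ and $\mathcal D$ are disjoint, so at least one of $\rho_P(A)$, $\rho_D(A)$ is zero. We use Renegar's characterization [19] in the following form, obtained from [26, Prop. 1.1] by taking support functions. Here $v_+$ is the componentwise positive part of $v$.

**Proposition 1.1 (Renegar)** *For every $A\in\mathbb R^{m\times n}$,*

$$\rho_P(A)=\min_{\|y\|=1}\|(A^{\mathrm T}y)_+\|,\qquad \rho_D(A)=\min_{x\ge0,\ \|x\|=1}\|Ax\|.$$

For $S\subseteq[n]:=\{1,\dots,n\}$, let $A_S$ be the submatrix with columns indexed by $S$. The corresponding quantities for linear equations are

$$s_P(A_S):=\min_{\|y\|=1}\|A_S^{\mathrm T}y\|,\qquad s_D(A_S):=\min_{\|x\|=1}\|A_Sx\|,\qquad s:=\max\{s_P,s_D\},$$

with $s_P(A_\emptyset)=0$ and $s_D(A_\emptyset)=\infty$. We have $s_P=0$ when $|S|<m$, $s_D=0$ when $|S|>m$, and $s_P=s_D$ when $|S|=m$. For $S\ne\emptyset$, the number $s(A_S)$ is the smallest of the $\min\{m,|S|\}$ singular values of $A_S$.

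For $\sigma\in\{\pm1\}^n$ we put $\Sigma:=\operatorname{Diag}(\sigma)$. Unless stated otherwise, probabilities and expectations are taken with $A$ fixed, $\sigma$ uniform in $\{\pm1\}^n$, and $S$ uniform among the subsets of $[n]$.

## 2 Reformulation

For the orthant, the relaxation of (1) in [26] is

$$\min\{\tau:\ \|Ax\|\le\tau,\ \|x\|\le1,\ x\ge0\}. \tag{3}$$

Its conic dual is a relaxation of (2). The central path of (3) consists of the minimizers, for $\mu>0$, of

$$\frac{\tau}{\mu}-\sum_{i=1}^n\ln x_i-\ln(1-\|x\|^2)-\ln(\tau^2-\|Ax\|^2) \tag{4}$$

over the interior of the feasible set. A change of scale removes the last two barriers. We write $z^{-1}$ for the componentwise inverse of $z$.

**Proposition 2.1** *For $t>0$ the function*

$$F_t(z):=\tfrac12\|z\|^2+\tfrac t2\|Az\|^2-\sum_{i=1}^n\ln z_i$$

*has a unique minimizer $z=z(A,t)$. It is the only positive solution of*

$$(I+tA^{\mathrm T}A)z=z^{-1}. \tag{5}$$

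*The points of the central path of* (3) *are exactly*

$$x=\frac{z}{\sqrt{2+\|z\|^2}},\qquad \tau=\sqrt{\frac{2+t\|Az\|^2}{t\,(2+\|z\|^2)}},\qquad t>0. \tag{6}$$

**Proof.** The function $F_t$ is strictly convex and tends to infinity both at infinity and at the boundary of the orthant. This gives the first two claims.

Put $\alpha:=2/(1-\|x\|^2)$ and $\beta:=2/(\tau^2-\|Ax\|^2)$. The convex function (4) is stationary if and only if

$$\alpha x+\beta A^{\mathrm T}Ax=x^{-1},\qquad \beta\tau=1/\mu.$$

With $z=\sqrt\alpha\,x$ and $t=\beta/\alpha$, the first equation is (5). The definitions of $\alpha$ and $\beta$ become $\alpha=2+\|z\|^2$ and $\beta\tau^2=2+t\|Az\|^2$, which is (6). Conversely, for any $t>0$ the point (6) is strictly feasible and satisfies the first equation. The second equation then defines $\mu$. □

Taking the inner product of (5) with $z$ gives

$$\|z\|^2+t\|Az\|^2=n. \tag{7}$$

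At $z$, the Hessian of $F_t$ is $\operatorname{Diag}(d)^{-1}+tA^{\mathrm T}A$, where

$$d_i:=\frac{z_i^2}{1+z_i^2}\in(0,1).$$

By the Woodbury formula, a Newton equation for $F_t$ reduces to an $m\times m$ system with the following matrix.

**Definition 2.2** The *reduced Newton matrix* at $z=z(A,t)$ is

$$N(A,t):=t^{-1}I+\sum_{i=1}^n d_i\,a_ia_i^{\mathrm T}.$$

We compare the paths of the instances $A\Sigma$ at a common value of $t$. The corresponding value of $\mu$ may depend on $\sigma$. Write $z^\sigma:=z(A\Sigma,t)$, let $d^\sigma$ be the associated weights, and put

$$N_\sigma:=N(A\Sigma,t),\qquad M_S:=t^{-1}I+A_SA_S^{\mathrm T}.$$

Thus $M_S$ is the matrix of Tikhonov-regularized least squares for $A_S$.

**Theorem 2.3** *Let $A\in\mathbb R^{m\times n}$ and $t>0$ be given.*

*(a) The $2^n\times2^n$ matrix with entries*

$$\pi(\sigma,S):=\frac{\det M_S}{\det N_\sigma}\ \prod_{i\in S}d_i^\sigma\prod_{i\notin S}(1-d_i^\sigma)$$

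*is doubly stochastic, and for every $\sigma$*

$$N_\sigma^{-1}=\sum_{S\subseteq[n]}\pi(\sigma,S)\,M_S^{-1}. \tag{8}$$

*(b) For every $B\in\mathbb R^{m\times m}$ and every convex function $\Phi$ on the positive definite matrices,*

$$\mathbb E\,N_\sigma^{-1}=\mathbb E\,M_S^{-1},\qquad \mathbb E\det(I+BN_\sigma^{-1})=\mathbb E\det(I+BM_S^{-1}),$$

*and*

$$\mathbb E\,\Phi(N_\sigma^{-1})\le\mathbb E\,\Phi(M_S^{-1}).$$

*(c) For every $i\in[n]$,*

$$\mathbb E\ln z_i^\sigma=-\tfrac12\,\mathbb E\ln\big(1+a_i^{\mathrm T}M_{S\setminus\{i\}}^{-1}a_i\big).$$

**Proof.** See Section 4. □

Part (a) says that $2^{-n}\pi$ is a joint law under which both $\sigma$ and $S$ are uniform and $N_\sigma^{-1}=\mathbb E[M_S^{-1}\mid\sigma]$.

## 3 The condition number under sign changes

The following is our main result.

**Theorem 3.1** *Let $A\in\mathbb R^{m\times n}$ with $m<n$, and let $\varepsilon\ge0$. Then*

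$$\Pr[s_P(A_S)\le\varepsilon]\ \le\ \Pr[\rho_P(A\Sigma)\le\varepsilon]\ \le\ 2\Pr[s_P(A_S)\le\varepsilon], \tag{9}$$

$$\Pr[s_D(A_S)\le\varepsilon]\ \le\ \Pr[\rho_D(A\Sigma)\le\varepsilon]\ \le\ 2\Pr[s_D(A_S)\le\varepsilon], \tag{10}$$

*and*

$$\Pr[s(A_S)\le\varepsilon]\ \le\ \Pr[\rho(A\Sigma)\le\varepsilon]\ \le\ 4\Pr[s(A_S)\le\varepsilon]. \tag{11}$$

*More precisely,*

$$\Pr[\rho(A\Sigma)\le\varepsilon]\ \le\ 2\Pr[s(A_S)\le\varepsilon]+2\Pr[s(A_S)\le\varepsilon,\ |S|=m]. \tag{12}$$

**Proof.** See Section 5. □

**Remark 3.2** Neither constant in (11) can be improved. For $A=[\,1\ \ \varepsilon\,]$ with $0<\varepsilon<1$, all four sign changes have $\rho=\varepsilon$, whereas only $S=\{2\}$ has $s(A_S)\le\varepsilon$. For $A=0$, the first two probabilities in (11) are $1-2^{-n}$ and $1$.

There is also a deterministic way to read (11). List the $2^n$ numbers $\rho(A\Sigma)$ in nondecreasing order as $\rho_{(k)}$, and the numbers $s(A_S)$ likewise as $s_{(k)}$. Then

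$$s_{(\lceil k/4\rceil)}\le\rho_{(k)}\le s_{(k)},\qquad k=1,\dots,2^n.$$

For matrices in general position, $k=1$ corresponds to the worst-case identity of [18].

### 3.1 The algorithm

For $A\neq0$ put $\kappa_S:=\|A\|/s(A_S)$. Write $\ln^+u:=\ln\max\{u,1\}$.

**Corollary 3.3** *If $A\ne0$, then for every $K>0$*

$$\Pr[\kappa_S\ge K]\le\Pr[\mathcal C(A\Sigma)\ge K]\le4\Pr[\kappa_S\ge K],$$

*and*

$$\mathbb E\ln^+\kappa_S\le\mathbb E\ln\mathcal C(A\Sigma)\le4\,\mathbb E\ln^+\kappa_S .$$

*If every $m$ columns of $A$ are linearly independent, then Algorithm* PD *of* [26], *applied to $A\Sigma$, halts after an expected $O\big(\sqrt n\,(\ln n+\mathbb E\ln^+\kappa_S)\big)$ iterations.*

**Proof.** Apply (11) with $\varepsilon=\|A\|/K$, and integrate against $dK/K$ over $K>1$. Under the independence assumption, (11) with $\varepsilon=0$ shows that every $A\Sigma$ is well-posed. By [26, Thm. 3.3], the algorithm then halts within $O(\sqrt n\ln(n\,\mathcal C(A\Sigma)))$ iterations. □

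### 3.2 Random and partly random data

If the law of a random matrix $A$ is invariant under sign changes of its columns, we may average Theorem 3.1 over $A$ and replace $A\Sigma$ by $A$. Since the theorem is two-sided, it transfers exact limits.

**Corollary 3.4** *Let the entries of $A$ be independent copies of a fixed symmetric random variable of variance one. If $n\to\infty$ and $m/n\to\gamma\in(0,1)$, then*

$$\frac{\rho(A)}{\sqrt n}\ \longrightarrow\ \ell:=\Big|\sqrt{1/2}-\sqrt\gamma\,\Big|\qquad\text{in probability.}$$

**Proof.** We use Tikhomirov's theorem [22]: if an $r\times k$ matrix has i.i.d. entries from a fixed law of mean zero and variance one, and $k/r\to\theta\in(0,1)$ as $r\to\infty$, then its smallest singular value divided by $\sqrt r$ tends to $1-\sqrt\theta$ in probability.

The set $S$ is independent of $A$, and $|S|/n\to1/2$ in probability. For $\gamma\neq1/2$, applying the theorem to $A_S$ or $A_S^{\mathrm T}$ gives $s(A_S)/\sqrt n\to\ell$ in probability.

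For $\gamma=1/2$, fix a small $\delta>0$. Adding $\lfloor\delta n\rfloor$ columns to $S$ cannot decrease $s_P$, and removing that many cannot decrease $s_D$. The theorem then bounds both by $(O(\delta)+o(1))\sqrt n$ with probability tending to one. Hence $s(A_S)/\sqrt n\to0=\ell$.

Finally, apply the lower bound in (11) at $\varepsilon=(\ell+\delta)\sqrt n$. If $\ell>0$, also apply the upper bound at $\varepsilon=(\ell-\delta)\sqrt n$. □

The upper bound in (9) extends to biased signs. In particular, it covers a fixed instance in which each column is reversed with a small probability.

**Corollary 3.5** *Let $A$ be fixed and $0<p\le1/2$. Suppose the $\sigma_i$ are independent, with $p\le\Pr[\sigma_i=1]\le1-p$. Let $S_p$ contain each index independently with probability $p$. Then for every $\varepsilon\ge0$*

$$\Pr[\rho_P(A\Sigma)\le\varepsilon]\le2\Pr[s_P(A_{S_p})\le\varepsilon].$$

*If $\lambda:=\lambda_{\min}(AA^{\mathrm T})>0$ and $R:=\max_i\|a_i\|^2$, then*

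$$\Pr\big[\rho_P(A\Sigma)^2\le p\lambda/2\big]\le2m\,e^{-p\lambda/(8R)}.$$

**Proof.** The law of $\sigma_i$ is a mixture in which a uniform sign has weight $2p$. Condition on the set $J$ of indices drawn from this component. By Proposition 1.1, deleting the columns outside $J$ cannot increase $\rho_P$.

If $|J|>m$, apply (9) to $A_J$. If $|J|\le m$, the same upper bound is trivial, because a uniform subset of $J$ has fewer than $m$ elements with probability at least $1/2$. A uniform subset of the random set $J$ has the law of $S_p$. This proves the first claim.

The matrix Chernoff inequality [23] states that a sum $Y$ of independent positive semidefinite $m\times m$ matrices of norm at most $R$ satisfies

$$\Pr\big[\lambda_{\min}(Y)\le\tfrac12\lambda_{\min}(\mathbb EY)\big]\le m\,e^{-\lambda_{\min}(\mathbb EY)/(8R)}. \tag{13}$$

Take $Y=A_{S_p}A_{S_p}^{\mathrm T}$. □

### 3.3 Numerical considerations

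Combining Theorems 2.3 and 3.1 relates the Newton equations directly to the distance to infeasibility.

**Corollary 3.6** *For every $A$, every $t>0$, and every nondecreasing convex function $\varphi:[0,\infty)\to\mathbb R$,*

$$\mathbb E\,\varphi\big(\|N_\sigma^{-1}\|\big)\ \le\ \mathbb E\,\varphi\Big(\frac1{t^{-1}+s_P(A_S)^2}\Big)\ \le\ \mathbb E\,\varphi\Big(\frac1{t^{-1}+\rho_P(A\Sigma)^2}\Big).$$

**Proof.** The first inequality is Theorem 2.3(b) with $\Phi=\varphi(\|\cdot\|)$. The second holds because, by (9), $\rho_P(A\Sigma)$ is stochastically smaller than $s_P(A_S)$. □

For example, with $\lambda$ and $R$ as in Corollary 3.5, inequality (13) gives

$$\mathbb E\|N_\sigma^{-1}\|\le \frac4\lambda+mt\,e^{-\lambda/(16R)}.$$

To compare with [26], let $(x,\tau)$ be the point (6) for the instance $A\Sigma$, and put $G_\sigma:=A\operatorname{Diag}(x)^2A^{\mathrm T}+\tau^2I$. For the orthant, [26, Thm. 4.1] states that

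$$\|G_\sigma^{-1}\|\le\frac{(n+4)^2}{(\rho_P(A\Sigma)+\tau)^2}.$$

By (6), (7) and $d_i\le z_i^2$, we have $G_\sigma\succeq N_\sigma/(n+2)$. Corollary 3.6 therefore yields

$$\mathbb E\,\varphi\big(\|G_\sigma^{-1}\|\big)\le\mathbb E\,\varphi\Big(\frac{n+2}{t^{-1}+\rho_P(A\Sigma)^2}\Big).$$

The remaining factor $n+2$ comes from the normalization $\|x\|\le1$. The factor that has been removed cannot be removed for individual instances.

**Example 3.7** Let $m=2$ and $t\ge n\ge3$. Take

$$a_1=(1,1),\quad a_2=(1,-1),\quad a_3=\dots=a_{n-1}=(1,0),\quad a_n=(-1,0).$$

For unit $y$ we have $\|(A^{\mathrm T}y)_+\|^2\ge(y_1+|y_2|)_+^2+(-y_1)_+^2\ge1/3$. Hence $\rho_P(A)^2\ge1/3$.

Uniqueness in (5) gives $z_1=z_2$, so $Az=(r,0)$ for some $r$. Equation (5) then forces $z_1=\dots=z_{n-1}$. By (7) and the Cauchy–Schwarz inequality,

$$(n-1)z_1=z_n+r\le\sqrt{n(1+1/t)}\le\sqrt{n+1}.$$

Thus $z_1^2\le3/n$. The second diagonal entry of $N(A,t)$ is at most $1/t+2z_1^2\le7/n$, so

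$$\|N(A,t)^{-1}\|\ge\frac n7,\qquad\text{whereas}\qquad\frac1{t^{-1}+\rho_P(A)^2}\le3.$$

## 4 Proof of Theorem 2.3

### 4.1 An orthogonal matrix

Put $Q:=I+tA^{\mathrm T}A$ and $w^\sigma:=\Sigma z^\sigma$. Equation (5) for $A\Sigma$ becomes

$$Qw^\sigma=(w^\sigma)^{-1}. \tag{14}$$

So the $2^n$ central points solve a single equation, and there is one of them in each open orthant.

Let $Q_S$ be the principal submatrix of $Q$ indexed by $S$, with $\det Q_\emptyset=1$. Define

$$V(\sigma,S):=\sqrt{\det Q_S}\,\prod_{i\in S}w_i^\sigma .$$

Let $U$ be the $2^n\times2^n$ matrix obtained by dividing each row of $V$ by its norm. When $A=0$, this is the normalized Walsh–Hadamard matrix.

**Lemma 4.1** *The matrix $U$ is orthogonal.*

**Proof.** Take $\sigma\ne\sigma'$. Put $w:=w^\sigma$, $w':=w^{\sigma'}$, $W:=\operatorname{Diag}(w)$ and $W':=\operatorname{Diag}(w')$. Expansion in principal minors gives

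$$\sum_SV(\sigma,S)V(\sigma',S)=\sum_S\det Q_S\prod_{i\in S}w_iw_i'=\det(I+WQW').$$

The vector $h:=(W')^{-1}(w-w')$ is nonzero. By (14),

$$(WQW'h)_i=w_i\Big(\frac1{w_i}-\frac1{w_i'}\Big)=-h_i .$$

Hence the determinant is zero. The rows of the square matrix $U$ are therefore orthonormal. □

### 4.2 Proof of parts (a) and (b)

Put

$$b_\sigma(S):=\prod_{i\in S}d_i^\sigma\prod_{i\notin S}(1-d_i^\sigma).$$

Each matrix $a_ia_i^{\mathrm T}$ has rank at most one. For any $B\in\mathbb R^{m\times m}$, the function

$$d\mapsto\det\Big(B+t^{-1}I+\sum_id_ia_ia_i^{\mathrm T}\Big)$$

is therefore affine in each $d_i$. Interpolating it from the vertices of $[0,1]^n$ gives

$$\det(N_\sigma+B)=\sum_Sb_\sigma(S)\det(M_S+B).$$

Dividing by $\det N_\sigma$, we obtain

$$\det(I+BN_\sigma^{-1})=\sum_S\pi(\sigma,S)\det(I+BM_S^{-1}). \tag{15}$$

Taking $B=0$ shows that each row of $\pi$ sums to one. Comparing the terms linear in $B$ gives (8).

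Next, observe that

$$\det Q_S=t^m\det M_S,\qquad (w_i^\sigma)^2=\frac{d_i^\sigma}{1-d_i^\sigma}. \tag{16}$$

For fixed $\sigma$, both $U(\sigma,S)^2$ and $\pi(\sigma,S)$ are thus proportional to $b_\sigma(S)\det M_S$. Both sum to one over $S$, so they are equal. By Lemma 4.1, each column of $\pi$ also sums to one. This proves (a).

Averaging (8) and (15) over $\sigma$ gives the two identities in (b). By Jensen's inequality,

$$\sum_\sigma\Phi(N_\sigma^{-1})\le\sum_\sigma\sum_S\pi(\sigma,S)\Phi(M_S^{-1})=\sum_S\Phi(M_S^{-1}),$$

which completes (b). □

### 4.3 Proof of part (c)

Fix $i$. Let $\Lambda$ be the $2^n\times2^n$ diagonal matrix with entries $w_i^\sigma$, and put $L:=U^{\mathrm T}\Lambda U$. The matrix $L$ is symmetric. By Lemma 4.1, $|\det L|=\prod_\sigma z_i^\sigma$.

For $S\not\ni i$, the definition of $V$ gives

$$w_i^\sigma\,U(\sigma,S)=c_S\,U(\sigma,S\cup\{i\}),\qquad c_S:=\sqrt{\frac{\det Q_S}{\det Q_{S\cup\{i\}}}}.$$

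Hence column $S$ of $L$ has a single nonzero entry, namely $c_S$ in row $S\cup\{i\}$. List first the sets $S\not\ni i$, and then the sets $S\cup\{i\}$ in the same order. By symmetry,

$$L=\begin{bmatrix}0&\Gamma\\ \Gamma&*\end{bmatrix},\qquad\Gamma:=\operatorname{Diag}(c_S:\ S\not\ni i).$$

Using (16) and the matrix determinant lemma, we conclude that

$$\prod_\sigma z_i^\sigma=\prod_{S\not\ni i}c_S^2=\prod_{S\not\ni i}\big(1+a_i^{\mathrm T}M_S^{-1}a_i\big)^{-1}.$$

The first product has $2^n$ factors and the last has $2^{n-1}$. Taking logarithms and dividing by $2^n$ gives (c). □

## 5 Proof of Theorem 3.1

### 5.1 The lower bounds

Let $J$ be a finite set and $F\subseteq\{\pm1\}^J$. Call $T\subseteq J$ *free* in $F$ if the coordinates outside $T$ can be fixed so that all $2^{|T|}$ completions belong to $F$.

**Lemma 5.1 (Bollobás and Radcliffe [5])** *The number of free sets of $F$ is at most $|F|$.*

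**Proof.** We use induction on $|J|$. The case $J=\emptyset$ is clear. Otherwise fix $j\in J$, and let $F_+,F_-\subseteq\{\pm1\}^{J\setminus\{j\}}$ be the two sections of $F$. Then

$$|F|=|F_+\cup F_-|+|F_+\cap F_-|.$$

Let $T$ be free in $F$. If $j\notin T$, then $T$ is free in $F_+\cup F_-$. If $j\in T$, then $T\setminus\{j\}$ is free in $F_+\cap F_-$. Apply the induction hypothesis to these two families. □

Now put $J:=[n-1]$ and define

$$F_P:=\{\sigma:\rho_P(A\Sigma)\le\varepsilon\},\qquad F_D:=\{\sigma:\rho_D(A\Sigma)\le\varepsilon\},$$

$$\mathcal T_P:=\{T\subseteq J:s_P(A_T)\le\varepsilon\},\qquad \mathcal T_D:=\{T\subseteq J:s_D(A_{T\cup\{n\}})\le\varepsilon\}.$$

**Lemma 5.2** *We have*

$$|F_P|\ge2|\mathcal T_P|,\qquad |F_D|\ge2|\mathcal T_D|,\qquad |F_P\cap F_D|\ge2|\mathcal T_P\cap \mathcal T_D|.$$

**Proof.** Both $F_P$ and $F_D$ are invariant under $\sigma\mapsto-\sigma$. Each is therefore twice as large as its section $\sigma_n=1$, which we regard as a subset of $\{\pm1\}^J$.

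Let $T\in \mathcal T_P$. Choose a unit vector $y$ with $\|A_T^{\mathrm T}y\|\le\varepsilon$. Replacing $y$ by $-y$ if necessary, assume $a_n^{\mathrm T}y\le0$. Put $\sigma_n=1$, and for $i\in J\setminus T$ fix $\sigma_i$ so that $\sigma_ia_i^{\mathrm T}y\le0$. For every choice of signs on $T$,

$$\|(\Sigma A^{\mathrm T}y)_+\|\le\|A_T^{\mathrm T}y\|\le\varepsilon.$$

Thus $T$ is free in the section of $F_P$. Lemma 5.1 gives the first inequality.

Let $T\in \mathcal T_D$. Choose a unit vector $x$ supported in $T\cup\{n\}$ with $\|Ax\|\le\varepsilon$ and $x_n\ge0$. Put $\sigma_n=1$, and for $i\in T$ fix $\sigma_i$ so that $\sigma_ix_i\ge0$. For every choice of signs on $J\setminus T$, we have $\Sigma x\ge0$ and $\|(A\Sigma)(\Sigma x)\|\le\varepsilon$. Thus $J\setminus T$ is free in the section of $F_D$. This gives the second inequality.

For each $\sigma$, one of $\rho_P(A\Sigma)$ and $\rho_D(A\Sigma)$ is zero, so $|F_P\cup F_D|=2^n$. A set $T\subseteq J$ lies in $\mathcal T_P$ if $|T|<m$ and in $\mathcal T_D$ if $|T|\ge m$, so $|\mathcal T_P\cup \mathcal T_D|=2^{n-1}$. Therefore

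$$|F_P\cap F_D|=|F_P|+|F_D|-2^n\ge2\big(|\mathcal T_P|+|\mathcal T_D|-2^{n-1}\big)=2|\mathcal T_P\cap \mathcal T_D|.\qquad\square$$

**Proof of the lower bounds in Theorem 3.1.** For every $S\subseteq[n]$,

$$s_P(A_{S\setminus\{n\}})\le s_P(A_S),\qquad s_D(A_{S\cup\{n\}})\le s_D(A_S).$$

Hence the two-to-one map $S\mapsto S\setminus\{n\}$ sends the families $\{s_P\le\varepsilon\}$, $\{s_D\le\varepsilon\}$ and $\{s\le\varepsilon\}$ into $\mathcal T_P$, $\mathcal T_D$ and $\mathcal T_P\cap \mathcal T_D$, respectively. Since $F_P\cap F_D=\{\sigma:\rho(A\Sigma)\le\varepsilon\}$, Lemma 5.2 gives all three lower bounds. □

### 5.2 The upper bounds

We first treat matrices for which the relevant minimizers are nondegenerate.

**Definition 5.3** The matrix $A$ is *generic* if the following holds for every nonempty $S\subseteq[n]$. The matrix $A_SA_S^{\mathrm T}$ has $\min\{m,|S|\}$ nonzero eigenvalues, all of them simple, and no eigenvector for a nonzero eigenvalue is orthogonal to any column of $A$.

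**Lemma 5.4** *The generic matrices are dense in $\mathbb R^{m\times n}$.*

**Proof.** See Section 5.3. □

**Lemma 5.5** *If $A$ is generic, then*

$$\#\{\sigma:0<\rho_P(A\Sigma)\le\varepsilon\}\le2\,\#\{S:|S|\ge m,\ s(A_S)\le\varepsilon\}, \tag{17}$$

$$\#\{\sigma:0<\rho_D(A\Sigma)\le\varepsilon\}\le2\,\#\{S:|S|\le m,\ s(A_S)\le\varepsilon\}. \tag{18}$$

**Proof.** Recall that a local minimizer of a quadratic form on the unit sphere is an eigenvector for the smallest eigenvalue, and hence a global minimizer.

Suppose $\rho_P(A\Sigma)>0$. Let $y$ attain the minimum in Proposition 1.1 for $A\Sigma$, and put

$$S:=\{i:\sigma_ia_i^{\mathrm T}y\ge0\}.$$

For unit vectors $y'$ near $y$, the entries of $\Sigma A^{\mathrm T}y'$ outside $S$ remain negative. Thus

$$\|A_S^{\mathrm T}y\|=\|(\Sigma A^{\mathrm T}y)_+\|\le\|(\Sigma A^{\mathrm T}y')_+\|\le\|A_S^{\mathrm T}y'\|.$$

So $y$ is an eigenvector for the smallest eigenvalue of $A_SA_S^{\mathrm T}$, and $s_P(A_S)=\rho_P(A\Sigma)>0$. In particular $|S|\ge m$ and $s(A_S)=\rho_P(A\Sigma)$.

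By genericity, $S$ determines $y$ up to sign, and every $a_i^{\mathrm T}y$ is nonzero. The pair $(S,y)$ then determines $\sigma$:

$$\sigma_i=\operatorname{sign}(a_i^{\mathrm T}y)\ \ (i\in S),\qquad\sigma_i=-\operatorname{sign}(a_i^{\mathrm T}y)\ \ (i\notin S). \tag{19}$$

Each $S$ therefore arises from at most two sign vectors. This proves (17).

Now suppose $r:=\rho_D(A\Sigma)>0$. Let $u\ge0$ be a unit vector with $\|A\Sigma u\|=r$. Put $x:=\Sigma u$, and let $S$ be the support of $x$. Unit vectors of $\mathbb R^S$ near $x_S$ have the same signs as $x_S$. Hence $x_S$ is a local, and so a global, minimizer of $\|A_S\,\cdot\,\|$ on the unit sphere of $\mathbb R^S$. It follows that $s_D(A_S)=r>0$, so $|S|\le m$ and $s(A_S)=r$.

The vector $y:=Ax$ is an eigenvector for the smallest nonzero eigenvalue of $A_SA_S^{\mathrm T}$. By genericity, $S$ determines $y$ up to a scalar. Moreover, $u$ minimizes $\|A\Sigma v\|^2-r^2\|v\|^2$ over $v\ge0$. The first-order conditions give

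$$\Sigma A^{\mathrm T}y\ge r^2u\ge0.$$

No entry of $A^{\mathrm T}y$ vanishes, so $\sigma=\operatorname{sign}(A^{\mathrm T}y)$. Again each $S$ arises from at most two sign vectors. This proves (18). □

**Remark 5.6** The first half of the proof uses only that $y$ is a local minimizer with positive value. Conversely, for $|S|\ge m$, each of the two unit eigenvectors for the smallest eigenvalue is such a minimizer for the signs (19). Thus, for generic $A$, the nonconvex problem defining $\rho_P(A\Sigma)$ has on average exactly $2\Pr[|S|\ge m]<2$ local minimizers of positive value.

**Lemma 5.7** *If $A$ is generic, then every $A\Sigma$ is well-posed, and*

$$\#\{\sigma:\rho_P(A\Sigma)=0\}\le2\,\#\{S:|S|<m\},\qquad\#\{\sigma:\rho_D(A\Sigma)=0\}\le2\,\#\{S:|S|>m\}.$$

**Proof.** Every $m$ columns of a generic matrix are linearly independent. If $\rho_P(A\Sigma)=0$, there is $y\neq0$ with $\Sigma A^{\mathrm T}y\le0$. At most $m-1$ of these inequalities are tight, and the corresponding columns are independent. A small perturbation of $y$ therefore gives $\Sigma A^{\mathrm T}y<0$.

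By Gordan's theorem, this strict system is solvable if and only if $\rho_D(A\Sigma)>0$. Hence exactly one of $\rho_P(A\Sigma)$ and $\rho_D(A\Sigma)$ is zero.

By the theorem of Wendel and Cover [7, 27], when every $m$ columns are independent, the strict system is solvable for exactly $2\sum_{k<m}\binom{n-1}{k}$ sign vectors. These are the ones with $\rho_P=0$. The other $2\sum_{k\ge m}\binom{n-1}{k}$ have $\rho_D=0$. The two bounds follow from $\binom{n-1}{k}\le\binom nk$ and $\binom{n-1}{k}\le\binom n{k+1}$. □

**Proof of the upper bounds in Theorem 3.1.** Suppose first that $A$ is generic. Adding (17) to the first bound of Lemma 5.7 gives the upper bound in (9). Adding (18) to the second gives the one in (10). Since every $A\Sigma$ is well-posed, adding (17) and (18) gives (12), and hence the upper bound in (11).

For arbitrary $A$ and $\delta>0$, Lemma 5.4 provides a generic $A'$ with $\|A'-A\|\le\delta$. Replacing $A$ by $A'$ changes each of $\rho_P,\rho_D,\rho$, and each finite value of $s_P,s_D,s$, by at most $\delta$. The bounds for $A'$ at level $\varepsilon+\delta$ therefore give the bounds for $A$, with $\varepsilon+2\delta$ in place of $\varepsilon$ on the right-hand sides. Let $\delta\downarrow0$. □

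### 5.3 Proof of Lemma 5.4

Fix $S\ne\emptyset$ and $i\in[n]$. Put $k:=\min\{m,|S|\}$ and $B:=A_SA_S^{\mathrm T}$. Let $g_{S,i}(A)$ be the Gram determinant of

$$Ba_i,\ B^2a_i,\ \dots,\ B^ka_i.$$

This is a polynomial in the entries of $A$.

These $k$ vectors lie in the span of the projections of $a_i$ onto the eigenspaces of $B$ with nonzero eigenvalue. If $g_{S,i}(A)\neq0$, at least $k$ of those projections are nonzero. Since $\operatorname{rank}B\le k$, the matrix $B$ then has exactly $k$ nonzero eigenvalues, all simple, and none of their eigenvectors is orthogonal to $a_i$. Thus $A$ is generic whenever all the $g_{S,i}(A)$ are nonzero.

It remains to show that no $g_{S,i}$ vanishes identically. Choose a $k\times|S|$ matrix $W$ with orthonormal rows and no zero entries. Take

$$A_S=\begin{bmatrix}\operatorname{Diag}(1,\dots,k)\,W\\0\end{bmatrix},$$

and, if $i\notin S$, take $a_i=(1,\dots,1)$. Then $B=\operatorname{Diag}(1,4,\dots,k^2,0,\dots,0)$, and the first $k$ entries of $a_i$ are nonzero. A Vandermonde determinant shows that $g_{S,i}(A)\neq0$. The product of the $g_{S,i}$ is therefore a nonzero polynomial, and the complement of its zero set is dense. □
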